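# A short proof of exponential bounds for multivariate kernel density estimators with random bandwidths

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dutta and Saha bounded the probability that a multivariate kernel density estimator with a data-based bandwidth vector differs from the density by more than $\epsilon$, pointwise and in sup-norm. We derive their bounds from one elementary observation: nonnegative functions with small means can be pooled before a union bound is taken. The proof needs no truncation of the sample space, so their moment condition on the density and their decay condition on the kernel are not required. For independent data it is self-contained. The same argument covers geometrically strongly mixing data, where it gives convergence in every dimension rather than only for $d\le 3$.

**Keywords.** kernel density estimation, data-based bandwidth, exponential inequality, strong mixing.

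## 1 Introduction

Suppose that observations $X_1,\dots,X_n$ in $\mathbb R^d$ share a density $f$. Given a probability density $K$ and a vector $h=(h_1,\dots,h_d)$ of positive bandwidths, the kernel estimator of $f$ is

$$
\hat f_{n,h}(x)=\frac1n\sum_{i=1}^n\varphi_{x,h}(X_i),\qquad 
\varphi_{x,h}(y)=\frac1{h_1\cdots h_d}\,K\Big(\frac{x-y}{h}\Big). \tag{1.1}
$$

Products and quotients of vectors are taken coordinatewise. In applications $h$ is replaced by a vector $\hat h$ computed from the data, for instance by minimizing a cross validation criterion over

$$
I_n=\prod_{j=1}^d\big[a_jn^{-1/(4+d)},\,b_jn^{-1/(4+d)}\big],\qquad 0<a_j\le b_j .
$$

Dutta and Saha [6], extending the univariate work of Dutta and Goswami (2013), proved that for i.i.d. data and any $\hat h\in I_n$,

$$
P(\|\hat f_{n,\hat h}-f\|>\epsilon)=O\Big(n^{[d+d^2(2+1/\gamma)]/(d+4)}\exp\big(-Cn^{4/(4+d)}\big)\Big). \tag{1.2}
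$$

This is their Theorem 2. Besides smoothness of $K$ and $f$, it assumes that for some $\gamma>0$

$$
\int\|x\|^\gamma f(x)\,dx<\infty\qquad\text{and}\qquad\sup_x\|x\|^dK(x)<\infty . \tag{1.3}
$$

The main difficulty is that a grid on $\mathbb R^d$ has infinitely many points. In [6] the bandwidth is discretized first, and space is then cut off at a radius determined by (1.3). A second grid handles the inner region. In the outer region the observations are split into near and far ones, and a further exponential inequality counts the outliers.

Other approaches are known for independent data. Nadaraya (1965) integrates by parts against the empirical distribution function. That argument is very short, but it needs a kernel of bounded variation, and for $d=1$ it gives the exponent $n^{3/5}$ in place of $n^{4/5}$. Giné and Guillou (2002) and Einmahl and Mason (2005) obtain sharp rates without moment conditions, the latter uniformly in the bandwidth. They use Talagrand's inequality and moment bounds for empirical processes, under an entropy hypothesis that must be verified for the kernel. Portier (2026) gives a more elementary treatment by symmetrization and shatter coefficients, and applies it to piecewise monotone kernels on the line.

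We keep the infinite grid. Because $K$ integrates to one, the means of the functions attached to its cells have a finite sum, polynomial in $n$. Pooling the cells with small means leaves polynomially many functions, and Chernoff's bound for a single function finishes the proof.

The ingredients have familiar sources. Controlling a class of functions by finitely many upper and lower bounds is the bracketing method of Blum (1955) and DeHardt (1971). Cutting by accumulated mass imitates the classical proof of the Glivenko–Cantelli theorem. Separating heavy from light masses is usual for discrete distributions; see Kontorovich and Painsky (2024). The derivative computation in Section 3.2 also underlies Lemmas 1 and 2 of [6]. Our contribution is to replace the whole tail analysis by pooling, in a form that does not involve the dependence between observations.

### 1.1 Notation and Assumptions

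We use $\|\cdot\|$ for the Euclidean norm of a vector and for the sup-norm of a function. Put

$$
\mu g=\int g(y)f(y)\,dy,\qquad \mu_ng=\frac1n\sum_{i=1}^ng(X_i).
$$

Throughout, $0<t_n\le s_n$ are nonrandom, $s_n\to0$, and

$$
D_n=\sup_{h\in[t_n,s_n]^d}\|\hat f_{n,h}-f\| .
$$

The constants $C,C',C_0,\dots$ are positive and do not depend on $n$.

**Assumption 1.** $K$ is a differentiable density, and the functions $K(u)$, $\partial_jK(u)$ and $u_j\partial_jK(u)$, $1\le j\le d$, are bounded.

**Assumption 2.** $f$ is bounded and uniformly continuous.

Assumption 1 is Assumption 1(i) of [6]. Assumption 2 is weaker than its counterpart there, which asks that $f$ and its partial derivatives be bounded. Neither condition in (1.3) is assumed. By continuity, $D_n$ is a supremum over a countable set of pairs $(x,h)$, so it is measurable.

## 2 Main results

### 2.1 I.I.D. case

**Theorem 1.** *Suppose that the $X_i$ are i.i.d., that Assumptions 1 and 2 hold, and that $nt_n^d/\log n\to\infty$. For each $\epsilon>0$ there is a constant $C$ such that*

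$$
P(D_n>\epsilon)=O\big(\exp(-Cnt_n^d)\big). \tag{2.1}
$$

*In particular, for any random $\hat h\in I_n$ and any $x\in\mathbb R^d$,*

$$
P(|\hat f_{n,\hat h}(x)-f(x)|>\epsilon)\le P(\|\hat f_{n,\hat h}-f\|>\epsilon)=O\big(\exp(-C'n^{4/(4+d)})\big). \tag{2.2}
$$

The bound (2.2) contains Theorems 1 and 2 of [6]. It is summable in $n$, so it also gives the complete convergence in their Corollary 1.

The search region may itself depend on the data. Let $H_n$ be obtained from $I_n$ by replacing $a_j,b_j$ with positive random variables $a_{nj},b_{nj}$, and set

$$
r_{n,\delta}=P\big(|a_{nj}-a_j|>\delta\text{ or }|b_{nj}-b_j|>\delta\text{ for some }j\big).
$$

**Corollary 1.** *Suppose that the $X_i$ are i.i.d., that Assumptions 1 and 2 hold, and that $\hat h\in H_n$.*

*(i) For each $\epsilon>0$ and $0<\delta<\min_ja_j$ there is a constant $C$ such that*

$$
P(\|\hat f_{n,\hat h}-f\|>\epsilon)\le r_{n,\delta}+O\big(\exp(-Cn^{4/(4+d)})\big).
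$$

*(ii) Let $a_{nj}<b_{nj}$ be fixed positive multiples of the sample interquartile range of the $j$th coordinate. If each marginal density is positive near its first and third quartiles, the term $r_{n,\delta}$ can be omitted.*

**Remark 1.** These statements correspond to Theorem 3 and Corollary 2 of [6]. Theorem 3 there is printed with $\delta=\epsilon$, which (i) allows whenever $\epsilon<\min_ja_j$. Its proof uses the thresholds $a_j/2$ and $b_j/2$, and a restriction on $\delta$ is in fact necessary.

To see this, take $d=1$, $a_1=1$ and $b_{n1}=b_1=2$. Let $a_{n1}=n^{-2}$ on an event of probability $1/n$ determined by $X_1$, and $a_{n1}=1$ otherwise. Then $r_{n,1}=0$. Yet on that event the choice $\hat h=a_{n1}n^{-1/5}$ gives $\|\hat f_{n,\hat h}\|\ge\|K\|n^{6/5}$, so the error probability is eventually at least $1/n$.

### 2.2 Strongly mixing case

For a stationary sequence, let $\alpha(k)$ be the supremum of $|P(E\cap F)-P(E)P(F)|$ over all $m$, all $E\in\sigma(X_i:i\le m)$ and all $F\in\sigma(X_i:i\ge m+k)$. Call the sequence *geometrically mixing* if $\alpha(k)=O(\rho^k)$ for some $0<\rho<1$. Following [6], let $I_n'$ be the rectangle $I_n$ with $(\log n/n)^{1/(4+d)}$ in place of $n^{-1/(4+d)}$.

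**Theorem 2.** *Suppose that $(X_i)$ is stationary and geometrically mixing, that Assumptions 1 and 2 hold, and that $nt_n^d/(\log n)^3\to\infty$. For each $\epsilon>0$ there is a constant $C$ such that*

$$
P(D_n>\epsilon)=O\big(\exp(-Cnt_n^d/(\log n)^2)\big). \tag{2.3}
$$

*In particular, for any random $\hat h\in I_n'$,*

$$
P(\|\hat f_{n,\hat h}-f\|>\epsilon)=O\Big(\exp\big(-C'n^{4/(4+d)}(\log n)^{d/(4+d)-2}\big)\Big). \tag{2.4}
$$

**Remark 2.** (i) The exponent in Theorems 4 and 5 of [6] has order $n^{(4-d)/(4+d)}(\log n)^{2d/(4+d)}$, from which convergence is deduced for $d\le3$. The exponent in (2.4) has larger order for every $d$. Thus (2.4) implies both theorems and gives complete convergence in all dimensions.

(ii) Corollary 1 also holds in this setting, with $H_n$ built from $I_n'$ and with the exponential term of (2.4). The proof in Section 3.2 covers both cases.

## 3 Proofs

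### 3.1 Lemmas and their proofs

Theorem 1 uses Lemmas 1 and 2. For Theorem 2, Lemma 3 takes the place of Lemma 2.

Let $\mathcal G(A,B)$ be the set of measurable functions $g$ with $0\le g\le B$ and $\mu g\le A$. The worst deviation probability for a *single* such function is

$$
p_n(A,B,\epsilon)=\sup_{g\in\mathcal G(A,B)}P(|\mu_ng-\mu g|>\epsilon).
$$

**Lemma 1 (pooling).** *Let $A\ge2\epsilon>0$, and let $g_1,g_2,\ldots\in\mathcal G(A,B)$ satisfy $\sum_k\mu g_k=M<\infty$. Then, whatever the dependence between the $X_i$,*

$$
P\Big(\sup_k|\mu_ng_k-\mu g_k|>3\epsilon\Big)\le\Big(1+\frac M\epsilon\Big)\,p_n(A,B,\epsilon).
$$

*Proof.* Give the index $k$ the mass $\mu g_k$. Call it heavy if its mass exceeds $\epsilon$, and light otherwise. Each heavy index forms a block by itself. Collect the light indices into blocks in increasing order, closing a block as soon as its total mass exceeds $\epsilon$. The last block may never close and may be infinite. Every light block has mass at most $2\epsilon$. All blocks but at most one have mass greater than $\epsilon$, so there are at most $1+M/\epsilon$ blocks.

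For a block $J$ put $G_J=\sup_{k\in J}g_k$. Then $0\le G_J\le B$ and $\mu G_J\le\sum_{k\in J}\mu g_k\le A$. By the union bound, outside an event of probability at most $(1+M/\epsilon)p_n(A,B,\epsilon)$ we have

$$
|\mu_nG_J-\mu G_J|\le\epsilon\quad\text{for every block }J .
$$

For a heavy index $k$ this says that $|\mu_ng_k-\mu g_k|\le\epsilon$. For a light index $k\in J$ it gives

$$
0\le\mu_ng_k\le\mu_nG_J\le\mu G_J+\epsilon\le3\epsilon .
$$

Since also $0\le\mu g_k\le\epsilon$, we get $|\mu_ng_k-\mu g_k|\le3\epsilon$. $\square$

The next lemma is the standard Chernoff bound.

**Lemma 2.** *If the $X_i$ are i.i.d. and $A\ge\epsilon>0$, then $p_n(A,B,\epsilon)\le2\exp\big(-n\epsilon^2/(4AB)\big)$.*

*Proof.* For $g\in\mathcal G(A,B)$, the variables $Y_i=(g(X_i)-\mu g)/B$ are centered, with $|Y_i|\le1$ and $EY_i^2\le A/B$. Since $e^u\le1+u+u^2$ for $|u|\le1$, we have $Ee^{\pm\lambda Y_i}\le\exp(\lambda^2A/B)$ for $0<\lambda\le1$. Markov's inequality gives

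$$
P\Big(\Big|\sum_{i=1}^nY_i\Big|>\frac{n\epsilon}B\Big)\le2\exp\Big(\frac{n(\lambda^2A-\lambda\epsilon)}B\Big).
$$

Take $\lambda=\epsilon/(2A)$. $\square$

For dependent data we quote Theorem 2 of Merlevède, Peligrad and Rio (2009), whose Theorem 1 is the tool used in [6]. Let $Y_1,Y_2,\dots$ be centered real random variables with $|Y_i|\le B$, whose strong mixing coefficients satisfy $\alpha(k)\le e^{-2ck}$ for some $c>0$ and all $k\ge1$. Then for $n\ge2$ and $z>0$,

$$
P\Big(\Big|\sum_{i=1}^nY_i\Big|\ge z\Big)\le\exp\Big(-\frac{C_0z^2}{nv^2+B^2+zB(\log n)^2}\Big), \tag{3.1}
$$

where $C_0$ depends only on $c$ and $v^2=\sup_i\big(\operatorname{Var}Y_i+2\sum_{j>i}|\operatorname{Cov}(Y_i,Y_j)|\big)$.

**Lemma 3.** *Let $(X_i)$ be stationary and geometrically mixing, and fix $A,\epsilon>0$. There is a constant $C$ such that, for $n\ge3$ and $0<B\le n$,*

$$
p_n(A,B,\epsilon)\le\exp\Big(-\frac{Cn}{B(\log n)^2}\Big).
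$$

*Proof.* Since $\alpha(k)\le1/4$ and $\alpha(k)=O(\rho^k)$, a small enough $c>0$ gives $\alpha(k)\le e^{-2ck}$ for all $k\ge1$. For $g\in\mathcal G(A,B)$, the variables $Y_i=g(X_i)-\mu g$ inherit this mixing bound, and $|Y_i|\le B$.

Both $E[g(X_i)g(X_j)]$ and $(\mu g)^2$ lie in $[0,AB]$, so $|\operatorname{Cov}(Y_i,Y_j)|\le AB$. The covariance inequality for bounded variables (equation (1.2) of the paper just quoted) also gives $|\operatorname{Cov}(Y_i,Y_{i+k})|\le4B^2\alpha(k)$. Use the first bound for lags up to $q=\lceil(\log n)/(2c)\rceil$ and the second for larger lags. As $B\le n$,

$$
v^2\le(1+2q)AB+\frac{8B^2}{n(e^{2c}-1)}\le C_1B\log n .
$$

With $z=n\epsilon$, the denominator in (3.1) is therefore at most $C_2nB(\log n)^2$, where $C_2$ depends only on $A$, $\epsilon$ and $c$. $\square$

### 3.2 Proof of Theorems

**Proof of Theorem 1.** As $\epsilon$ is arbitrary, it suffices to bound $P(D_n>6\epsilon)$. Write $t=t_n$ and put

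$$
\Theta=\mathbb R^d\times[t,t+1]^d,\qquad A=\|f\|+2\epsilon,\qquad B=\|K\|t^{-d}.
$$

For $\theta=(x,h)\in\Theta$ we have $\mu_n\varphi_\theta=\hat f_{n,h}(x)$ and $\mu\varphi_\theta=\int K(u)f(x-hu)\,du\le\|f\|$. In particular $\varphi_\theta\in\mathcal G(A,B)$.

*Bias.* Let $\omega$ be the modulus of continuity of $f$. For all $x$ and all $h\in[t_n,s_n]^d$,

$$
|\mu\varphi_{x,h}-f(x)|\le\int K(u)\,\omega(s_n\|u\|)\,du .
$$

The right side tends to zero by dominated convergence. Take $n$ so large that it is at most $\epsilon$ and that $s_n\le1$.

*Grid.* With $u=(x-y)/h$,

$$
\frac{\partial\varphi_{x,h}(y)}{\partial x_j}=\frac{\partial_jK(u)}{h_j\,(h_1\cdots h_d)},\qquad
\frac{\partial\varphi_{x,h}(y)}{\partial h_j}=-\frac{K(u)+u_j\partial_jK(u)}{h_j\,(h_1\cdots h_d)} .
$$

By Assumption 1, these $2d$ derivatives are bounded in absolute value on $\Theta$ by $Lt^{-d-1}$, where $L$ depends only on $K$. Let $N=\lceil2dLt^{-d-1}/\epsilon\rceil$. Tile $\Theta$ by cubes $Q_1,Q_2,\dots$ of side $1/N$, and let $g_k$ be the average of $\varphi_\theta$ over $Q_k$:

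$$
g_k(y)=N^{2d}\int_{Q_k}\varphi_\theta(y)\,d\theta .
$$

Then $g_k\in\mathcal G(A,B)$. The mean value theorem, applied one coordinate at a time, gives $\|\varphi_\theta-g_k\|\le\epsilon$ for $\theta\in Q_k$. Replacing $\varphi_\theta$ by $g_k$ thus changes each of $\mu_n\varphi_\theta$ and $\mu\varphi_\theta$ by at most $\epsilon$. Together with the bias bound, this yields

$$
D_n\le3\epsilon+\sup_k|\mu_ng_k-\mu g_k| .
$$

*Pooling.* We have $\int\varphi_{x,h}(y)\,dx=1$, and $[t,t+1]^d$ has volume one. Hence, for every $y$,

$$
\sum_kg_k(y)=N^{2d}\int_\Theta\varphi_\theta(y)\,d\theta=N^{2d}.
$$

So $\sum_k\mu g_k=N^{2d}$, and Lemma 1 gives

$$
P(D_n>6\epsilon)\le\Big(1+\frac{N^{2d}}\epsilon\Big)\,p_n(A,B,\epsilon). \tag{3.2}
$$

Eventually $t^{-d}\le n$, so $N=O(n^2)$ and the first factor is $O(n^{4d})$. By Lemma 2, the second factor is at most $2\exp\big(-nt^d\epsilon^2/(4A\|K\|)\big)$. Since $nt^d/\log n\to\infty$, halving the constant in the exponent absorbs the first factor. This proves (2.1).

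For (2.2), take $t_n=(\min_ja_j)n^{-1/(4+d)}$ and $s_n=(\max_jb_j)n^{-1/(4+d)}$. Then $\hat h\in I_n$ implies $\|\hat f_{n,\hat h}-f\|\le D_n$. $\square$

**Proof of Theorem 2.** Independence was not used in deriving (3.2). Eventually $B\le n$, so Lemma 3 bounds the second factor there by $\exp(-Cnt_n^d/(\log n)^2)$. The first factor is absorbed because $nt_n^d/(\log n)^3\to\infty$. This proves (2.3). For (2.4), take $t_n$ and $s_n$ to be $\min_ja_j$ and $\max_jb_j$ times $(\log n/n)^{1/(4+d)}$. $\square$

**Proof of Corollary 1 and Remark 2(ii).** Outside an event of probability $r_{n,\delta}$, the rectangle $H_n$ lies in the nonrandom rectangle with coefficients $a_j-\delta>0$ and $b_j+\delta$. Part (i) follows from (2.1), or from (2.3) in the mixing case.

For (ii), let $F$ and $F_n$ be the true and empirical distribution functions of one coordinate. For $\beta\in\{1/4,3/4\}$, let $\xi$ be the $\beta$-quantile of $F$ and let $\xi_n=\inf\{z:F_n(z)\ge\beta\}$. Fix $\eta>0$. Positivity of the marginal density near $\xi$ gives

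$$
F(\xi-\eta)<\beta<F(\xi+\eta).
$$

If $|\xi_n-\xi|>\eta$, then $F_n(\xi-\eta)\ge\beta$ or $F_n(\xi+\eta)<\beta$. In either case the sample mean of a fixed indicator function differs from its expectation by at least a fixed positive amount. Taking $A=B=1$ in Lemma 2 or Lemma 3, this has probability $O(e^{-Cn})$ or $O(e^{-Cn/(\log n)^2})$, respectively.

Now let $a_j,b_j$ be the given multiples of the population interquartile ranges, which are positive because the marginals are continuous. A union bound over the $2d$ quartiles, with $\eta$ small enough, gives bounds of the same form for $r_{n,\delta}$. In each case $r_{n,\delta}$ is absorbed by the exponential term in (i). $\square$
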